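# Better Together: A √d Separation for Efficient Adversarial Robustness with Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining transduction with rejection was proposed as a way to gain robustness that neither offers alone. Recent optimal sample complexity bounds have removed the original argument for this. We show that the advantage is real, that it is computational, and that it grows with the input dimension $d$. Suppose a simple classifier on top of a given feature map is robust to radius $R$. With both techniques, an efficient learner tolerates perturbations of size $R$. With only one, we prove that in every norm it can do essentially no better than a defense based on random noise, and so loses a factor of about $\sqrt d$ or more. In the Euclidean norm we determine the leading constants. With $T$ evaluations of the feature map, the optimal radius is $R\sqrt{2\ln T/d}$ using neither technique, twice that using either one, and $R$ using both. Under cryptographic assumptions, the separation holds in every $\ell_p$ norm against all polynomial-time learners, even those given the code of the feature map.

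## 1 Introduction

A robust classifier may exist and still be out of reach. Training one usually requires finding adversarial examples, and the attacker may be better at this than the defender. Two relaxations of the task have been studied. Under rejection, the defender may abstain on perturbed inputs [Tra21]. Under transduction, it sees the whole unlabeled test batch before answering [MHS21].

Palumbo et al. [PGW+22] asked whether the two are worth more together than apart. Their evidence was statistical: the bounds then known for a single technique either were exponential in the VC dimension or needed extra margin. Ordinary inductive learners are now known to achieve linear sample complexity with no extra margin [Mon26, HS26]. Rejection alone therefore matches the guarantee claimed for the combination, which reopens the question. Appendix A discusses related work.

This work answers it by accounting for computation. We characterize what a learner can achieve with only one technique, and find that transduction and rejection have essentially the same power. In the Euclidean norm each doubles the tolerable perturbation, while the two together multiply it by nearly $\sqrt d$. The separation holds with clean training data, a known norm ball, and a linear classifier on three features. The algorithm that uses both techniques is essentially that of Goldwasser et al. [GKKM20]. Our contribution is the tight analysis of each technique alone, which shows that neither can be dropped.

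## 2 Summary of Results

**Preliminary.** Inputs lie in $\mathbb R^d$ with a norm $\|\cdot\|$, and labels are $\pm1$. The hypothesis class is $\mathcal G\circ\psi$. Here $\psi$ is a *feature map*, such as a pretrained network, and $\mathcal G$ is a class of *heads* of VC dimension $V\ge1$. Our lower bounds use only $\mathcal G_3=\{f\mapsto\operatorname{sign}\langle\theta,f\rangle:\theta\in\mathbb R^3\}$.

A pair $(\psi,\mathcal D)$ has *margin* $R$ if some $g^*\in\mathcal G$ satisfies $g^*(\psi(u))=y$ whenever $\|u-x\|\le R$, for $\mathcal D$-almost every $(x,y)$. This is the usual robust realizability condition. The adversary has *budget* $r$. The learner knows the norm, $R$, $r$ and $\mathcal G$.

Draw $n$ training examples and $m$ test examples $(\tilde x_i,\tilde y_i)$ independently from $\mathcal D$. The adversary sees them all and chooses $\tilde z_i$ with $\|\tilde z_i-\tilde x_i\|\le r$. The learner receives the training set and $\tilde{\boldsymbol z}$, and outputs $\hat y_i\in\{\pm1,\perp\}$. Following [PGW+22], its risk is

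$$\mathbb E_{\rm data}\ \sup_{\tilde{\boldsymbol z}}\ \mathbb E_{\rm coins}\ \frac1m\sum_{i=1}^m\mathbb 1\{\hat y_i=-\tilde y_i\ \vee\ (\hat y_i=\perp\wedge\ \tilde z_i=\tilde x_i)\}.$$

A learner without rejection never outputs $\perp$. A learner without transduction has $m=1$, though it may still retrain after seeing its one test input. We assume the usual measurability conditions.

A *probe* is an evaluation of $\psi$ at a point of the learner's choice. A $T$-probe learner makes at most $T$ adaptive probes in total and is otherwise unrestricted. Fix $\varepsilon\in(0,1/2)$. The *optimal radius* of a setting is the supremum of budgets at which some learner has risk at most $\varepsilon$ on every pair of margin $R$.

| | Unlimited computation (known) | $T$ probes, $\ell_2$ (Theorem 2) | Polynomial time, $\ell_p$ (Theorem 3) |
|---|---|---|---|
| Inductive | $R$ | $R\sqrt{2\ln T/d}$ | at most $R/d^{e_p}$ |
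| Transduction | $R$ | $2R\sqrt{2\ln T/d}$ | $R/d^{e_p}$ |
| Rejection | $2R$ | $2R\sqrt{2\ln T/d}$ | $R/d^{e_p}$ |
| Transduction + Rejection | $2R$ | $R$ | at least $R$ |

Table 1: Optimal radii for $\mathcal G_3$, where $e_p=\max\{1/2,1/p\}$. The $T$-probe column is exact up to a factor $1+o(1)$. The last column is conditional and holds up to an arbitrarily small change in the exponent.

**Main Results.** Table 1 compares the four settings. With unlimited computation, an inductive learner has risk $O(V/n)$ at budget $R$ [HS26], and the transformation of [Tra21] turns this into budget $2R$ with rejection. Two oppositely labeled points just over $2R$ apart show that neither value can be exceeded, with or without transduction. Thus transduction contributes nothing in that column. In the other two columns, which we prove, almost all of the attainable radius comes from the combination.

## 3 Theoretical Analysis

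We state the results here and prove them in Appendices B and C.

**Transduction Only and Rejection Only.** For a probability measure $\mu$, let $\mathrm{ov}(\mu,v)=1-\mathrm{TV}(\mu,\mu+v)$, where $\mu+v$ is its translate. The *overlap profile* of the norm is the nonincreasing function

$$\omega(\kappa)=\sup_{\mu\text{ on the unit ball}}\ \inf_{\|v\|\le\kappa}\mathrm{ov}(\mu,v).$$

It measures how well the best noise of size at most $1$ can mask a shift of size $\kappa$.

**Theorem 1.** *Fix any norm and $0<r<R$. The following hold both for transduction only and for rejection only.*

*(a) Let $\omega=\omega\big(\frac r{R-r}\big)>0$. For every $\mathcal G$, some learner has risk at most $\varepsilon$ on all pairs of margin $R$, using $O\big(\frac V{\varepsilon\omega}\log^2\frac V{\varepsilon\omega}\big)$ probes.*

*(b) For $\mathcal G_3$ and any sample sizes, every $T$-probe learner has worst-case risk at least $\frac12-T\,\omega\big(\frac r{R+3r}\big)$ over pairs of margin $R$.*

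*For learners using neither technique, the bound in (b) already holds at budget $r/2$.*

When $r\ll R$, the two arguments of $\omega$ nearly coincide. A single geometric quantity therefore governs both techniques. Earlier limits on noise-based defenses concerned randomized smoothing itself [BDMZ20, YDH+20]. Part (b) applies to every learner with few probes.

**Transduction + Rejection.** Using both techniques removes the dependence on the norm.

**Proposition 1** (after [GKKM20])**.** *For $r\le R$ and $m=n\ge2$, a deterministic learner with transduction and rejection has risk $O(\sqrt{V\log n/n})$ using $2n$ probes. For $\mathcal G_3$ it runs in polynomial time.*

**Theorem 2.** *Take the heads $\mathcal G_3$, and let $d\to\infty$ and $T=T(d)\to\infty$.*

*(a) In any sequence of norms, if $\ln T=o(d^{1/3})$, the optimal $T$-probe radius is $O(R\ln T/\sqrt d)$ with transduction only and with rejection only. It is at least $R$ with both.*

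*(b) In $\ell_2$, if $\ln T=o(d)$, the four optimal $T$-probe radii are those in Table 1, up to a factor $1+o(1)$.*

For polynomial $T$, the combination beats each component by $\Omega(\sqrt d/\log d)$ in every norm. The gains in radius claimed in [PGW+22, PGW+24] are constant factors.

**White-Box Learners.** A defender may know the weights of its network, and so can compute gradients or inspect the code. The separation survives such access.

**Assumption 1.** Subexponentially secure indistinguishability obfuscation and one-way permutations exist. Appendix C.4 states the properties we use.

**Theorem 3.** *Under Assumption 1, fix $p\in[1,\infty]$ and $\eta>0$. For all large $d$ there are $R>0$, a budget $r\le R\,d^{-e_p+\eta}$, and a distribution over pairs $(\psi,\mathcal D)$ with the following properties.*

1. *Every pair has $\ell_p$ margin $R$ for $\mathcal G_3$. The map $\psi$ has a description of size $\mathrm{poly}(d)$ and can be evaluated in polynomial time.*
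2. *Every polynomial-size learner with transduction only, or with rejection only, has average risk at least $\frac12-\mathrm{negl}(d)$ at budget $r$. This holds even when it receives the description of $\psi$.*

On the same instances, Proposition 1 gives risk $\varepsilon$ at the full budget $R$, with a number of examples independent of $d$. The exponent $e_p$ is optimal, since the defenses below reach budget $Rd^{-e_p}/(4\sqrt{\ln d})$ with either technique.

Our lower bounds use specially constructed feature maps. They limit general guarantees, and do not assert that networks trained on natural data behave this way.

## 4 Defense Methods with Transduction and Rejection

Fix a noise distribution $\mu$ and an integer $N$. The *cloud* of a point $u$ consists of $u+\xi_1,\dots,u+\xi_N$, with fresh independent $\xi_j\sim\mu$. A head $g$ *fits* the cloud of an example $(x,y)$ if $g\circ\psi$ equals $y$ on the whole cloud. Otherwise it *misses* the cloud. A head is *consistent* if it fits every training cloud.

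**Inductive.** Choose a consistent head and evaluate it at one noisy copy of the test input.

**Rejection only.** Choose a consistent head. If it is unanimous on the cloud of the test input, output that label. Otherwise reject.

**Transduction only.** Take $m=n$. Choose a consistent head that is unanimous on each test cloud, and output these labels. This is the learner of [MHS21] with clouds in place of balls.

**Transduction + Rejection.** Take $m=n$, $N=1$ and zero noise. Let $K=V\log_2(2n+1)+\log_2n$, and fix a consistent head $g_0$. While some consistent head disagrees with $g_0$ on more than $\sqrt{2Kn}$ unrejected test inputs, reject those inputs. Label the remaining inputs by $g_0$.

For $\mathcal G_3$, all labelings of a finite set of feature vectors can be listed in polynomial time by linear programming. Given the noise samples, each defense therefore runs in time polynomial in its number of probes and the feature bit length.

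The last defense rejects by comparing test inputs with one another, and this matters. The TLDR defense of [PGW+22] instead rejects an input when it finds a change of prediction nearby. Used on top of $\psi$, such a rule is subject to Theorem 1(b) even after transductive training (Appendix C.2).

# Supplementary Material

## A Related Work

Transduction and rejection were first combined in [GKKM20], whose Rejectron algorithm handles arbitrary test inputs using an empirical risk minimization oracle. There the need for both techniques is information-theoretic, because the test inputs are unrestricted. For bounded perturbations, [PGW+22, PGW+24] combine the learner of [MHS21] with the transformation of [Tra21]. Their guarantee at the smaller margin requires a certain set of hypotheses to be nonempty. We show that the obstacle from the unrestricted setting reappears inside a small, known norm ball once computation is limited.

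Our single-technique defenses build on randomized smoothing [CRK19] and on learning from noisy examples [APU23]. The analysis of clouds is the standard one for finite perturbation sets [AKM19].

Computational barriers to robust classification appear in [BLPR19, DNV19]. Undetectable backdoors were introduced in [GKVZ22], and obfuscation was applied to them in [KKO+24, CHLX24]. A hidden trigger is not enough for our purposes, since the learner could erase it with noise. We need the adversarial input to look like the center of a robust ball of its own.

## B Attacks on Defenses with Only Transduction or Only Rejection

The attack gives each clean point a nearby *twin*. Seen from either point, the feature map appears constant on a large ball, and the other point is hard to find.

**Features.** For a sign $y$ and an integer *tag* $\tau$, put $\varphi(y,\tau)=y\,(1,\tau,\tau^2)$. The head with $\theta=(1,0,0)$ returns $y$. The head with $\theta=(a^2-\frac12,-2a,1)$ computes the sign of $y((\tau-a)^2-\frac12)$. For integer $a$, it returns $y$ except at the tag $a$, where it returns $-y$.

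Clean points will have random tags, and all twins will share a secret tag $a$. A learner that sees one twin cannot tell it from a clean point. A learner that sees a batch notices the repeated tag, but cannot tell whether the correct head flips it. With rejection as well, it does not need to decide.

**Lemma 1.** *Let $\omega=\omega(r/(R+3r))$. There is a random pair $(v,A)$, with $\|v\|\le r$ and $A\subseteq\mathbb R^d$, such that*

$$\Pr[u\in A]+\Pr[u+v\notin A]\le\omega\qquad\text{whenever }\|u\|\le R+2r.\tag{1}$$

*Its law can be taken invariant under $(v,A)\mapsto(-v,A^c-v)$.*

*Proof.* Choose $\delta>0$ with $\frac{r-2\delta}{R+2r+2\delta}\ge\frac r{R+3r}$. Take a cubic lattice whose centered half-open fundamental cube $C$ lies in the ball of radius $\delta$. Write $[u]$ for the lattice point with $u-[u]\in C$.

Consider the following finite game. The maximizer picks a lattice point $w$ of norm at most $R+2r+\delta$. The minimizer picks a lattice point $v$ of norm at most $r$, and a set $A_0$ of lattice points of norm at most $R+3r+\delta$. The payoff is $\mathbb 1\{w\in A_0\}+\mathbb 1\{w+v\notin A_0\}$. The best response to a mixed strategy $\mu$ has payoff

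$$\mathrm{val}(\mu)=\min_v\sum_w\min\{\mu(w),\mu(w-v)\}.$$

Let $\mu'$ be $\mu$ convolved with the uniform law on $C$. It is supported in the ball of radius $R+2r+2\delta$. For every real vector $v$ of norm at most $r-2\delta$,

$$\mathrm{ov}(\mu',v)=\mathbb E_{\theta\sim C}\sum_w\min\{\mu(w),\mu(w+[\theta-v])\}\ge\mathrm{val}(\mu),$$

because $\|[\theta-v]\|\le r$. Rescaling gives $\mathrm{val}(\mu)\le\omega$.

By the minimax theorem, some law on $(v,A_0)$ has expected payoff at most $\omega$ against every $w$. Then $A=\{u:[u]\in A_0\}$ satisfies (1). The stated involution exchanges the two terms of (1), so we may average over it. ∎

**The instance.** Fix large integers $J,M,L$ and a sign $\beta$. Draw $a$ uniformly from $[M]$. For each *site* $c\in[J]$, independently draw uniform $x_c\in[-L,L]^d$, $y_c\in\{\pm1\}$ and $\tau_c\in[M]$, and a pair $(v_c,A_c)$ from Lemma 1. The twin of $x_c$ is $z_c=x_c+v_c$. Define

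$$\psi(x_c+u)=\begin{cases}\varphi(y_c,\tau_c)&u\notin A_c,\ \|u\|\le R+r,\\ \varphi(\beta y_c,a)&u\in A_c,\ \|u-v_c\|\le R+r,\end{cases}$$

and let $\psi=0$ elsewhere. Let $\mathcal D$ be uniform on the examples $(x_c,y_c)$.

Here and in Appendix C.2, $o(1)$ refers to letting $L,M\to\infty$ and then $J\to\infty$, with the learner fixed. With probability $1-o(1)$, the sites are more than $2(R+3r)$ apart and no $\tau_c$ equals $a$. We discard the other outcomes.

Every point within distance $R$ of $x_c$ falls in one of the two cases above. Hence the instance has margin $R$: use the head that flips $a$ if $\beta=-1$, and the head that flips nothing if $\beta=1$.

## C Proof Details

### C.1 Upper Bounds

**Lemma 2.** *Draw $n$ training examples and $n$ further examples from $\mathcal D$, with independent clouds. Let $Z$ be the largest number of further clouds missed by a consistent head, or $0$ if there is none. For $K=V\log_2(2nN+1)+\log_2n$, we have $\Pr[Z>K]\le1/n$. In particular, $\mathbb EZ\le K+1$.*

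*Proof.* Pair the training clouds with the further clouds, and condition on the unordered pairs. By Sauer's lemma, the heads induce at most $(2nN+1)^V$ patterns of misses. For a pattern with more than $K$ misses, the probability that no miss is assigned to the training set is at most $2^{-K}$. Take a union bound. ∎

*Proof of Theorem 1(a).* Choose $\mu$ supported in the ball of radius $R-r$, with $\mathrm{ov}(\mu,v)\ge\omega/2$ for all $\|v\|\le r$. Every training or test cloud lies within distance $R$ of the corresponding clean point. Thus $g^*$ meets the constraints of both single-technique defenses.

Fix the data and the attack. For each test example, introduce a ghost cloud around $\tilde x_i$. Couple it with the cloud of $\tilde z_i$ so that their $j$th points coincide with probability at least $\omega/2$, independently over $i$ and $j$. The two clouds share a point except with probability at most $e^{-\omega N/2}$. The joint law of the training and ghost clouds does not depend on the attack.

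*Transduction only.* If the chosen head fits the $i$th ghost cloud and the two clouds share a point, its unanimous label on the test cloud is $\tilde y_i$. The risk is therefore at most

$$\frac{\mathbb EZ}{n}+e^{-\omega N/2}\le\frac{K+1}n+e^{-\omega N/2}.$$

*Rejection only.* Condition on the chosen head, which depends only on the training clouds. If $\tilde z=\tilde x$, an error requires it to miss a fresh cloud of $\tilde x$. If $\tilde z\ne\tilde x$, an error requires the label $-\tilde y$ on the whole test cloud. In that case the head misses the ghost cloud, or the two clouds share no point. A fresh cloud is missed with probability at most $\mathbb EZ/n$, so the same bound holds.

Taking $N=\lceil(2/\omega)\ln(2/\varepsilon)\rceil$ and $n=O((V/\varepsilon)\log(VN/\varepsilon))$ makes the bound at most $\varepsilon$. At most $2nN$ probes are used. ∎

*Proof of Proposition 1.* Apply Lemma 2 with $N=1$ and zero noise. With probability at least $1-1/n$, any two consistent heads disagree on at most $2K$ unperturbed test inputs. The procedure has at most $n/\sqrt{2Kn}$ rounds, so it rejects at most $\sqrt{2Kn}$ unperturbed inputs.

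Since $r\le R$, the consistent head $g^*$ is correct on every $\tilde z_i$. At termination, $g_0$ therefore errs on at most $\sqrt{2Kn}$ accepted inputs. The risk is at most $2\sqrt{2K/n}+1/n$. ∎

### C.2 The Probe Lower Bound

*Proof of Theorem 1(b).* Use the random instance of Appendix B. The $n+m$ sampled sites are distinct with probability $1-o(1)$. At each one, the learner is *shown* either $x_c$ or $z_c$. Translating a uniform point of $[-L,L]^d$ by a vector of norm at most $r$ changes its law by $o(1)$ in total variation. We may thus treat the shown points as uniform and independent of the pairs $(v_c,A_c)$.

Define an *ideal* map $\psi^\circ$. On the ball of radius $R+r$ about a shown point, it equals $\varphi(y_c,\tau_c)$ if the point is clean and $\varphi(\beta y_c,a)$ if it is a twin. Elsewhere it is zero.

Run the learner on $\psi^\circ$. Its probes are independent of the pairs $(v_c,A_c)$ and of the positions of unsampled sites. The probability that any probe comes near an unsampled site is $o(1)$.

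Each probe lies within distance $R+2r$ of at most one shown point. Let $u$ be its offset from that point. If the point is clean, $\psi$ and $\psi^\circ$ can differ at the probe only when $u\in A_c$. If it is a twin, they can differ only when $u+v_c\notin A_c$. By (1), the real and ideal runs coincide except with probability $T\omega+o(1)$. It remains to show that the ideal error is at least $1/2$.

*Transduction only.* Draw $\beta$ uniformly, and replace every test input by its twin. The learner sees the signs $\beta y_c$ at the test sites, and its whole view is independent of $\beta$. The correct label is $\beta$ times the observed sign. Each prediction is therefore wrong with probability $1/2$.

*Rejection only.* Set $\beta=-1$. Compare leaving the single test input clean with replacing it by its twin. In both cases its feature has a uniform sign and a uniform tag, independent of the training data. The two views thus have the same law. Outputting the observed sign is an error on the twin, and every other output is an error on the clean input. The average error of the two attacks is at least $1/2$.

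*Neither technique.* Set $\beta=-1$ and show the midpoint $x_c+v_c/2$, which uses budget at most $r/2$. In the ideal map, keep the real feature map at this one site. Holding the midpoint fixed, substitute

$$(v_c,A_c,y_c,\tau_c,a)\mapsto(-v_c,\ A_c^c-v_c,\ -y_c,\ a,\ \tau_c).$$

This preserves the distribution, the ideal map and the learner's input, and it reverses the correct label. The error is again $1/2$.

In each case the average risk is at least $\frac12-T\omega-o(1)$. Taking the supremum over instances finishes the proof. ∎

**Remark.** Suppose a transductive learner rejects an input only after finding two different features within distance $R$ of it. It never rejects in the ideal run, so the transduction-only bound applies. This covers rejection by searching for a nearby change in the prediction of a head.

### C.3 Optimal Radii

For every set $A$, we have $\mathrm{ov}(\mu,v)\le\mu(A)+(\mu+v)(A^c)$. So, to prove $\omega(\kappa)\le\delta$, it suffices to find a random pair $(v,A)$ with $\|v\|\le\kappa$ and

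$$\Pr[u\in A]+\Pr[u+v\notin A]\le\delta\qquad\text{whenever }\|u\|\le1.\tag{2}$$

**Lemma 3.** *In any norm, $\omega(23k/\sqrt d)\le2^{1-k}$ for positive integers $k$ with $k^3\le d/8$.*

*Proof.* By John's theorem [Bal97], we can choose coordinates so that $\|\cdot\|_2\le\|\cdot\|$ and some random vector $w$ satisfies $\|w\|=\|w\|_2=1$ and $\mathbb Eww^\top=I/d$.

Draw $w_1,\dots,w_k$ in turn from this law, conditioning $w_j$ on $|\langle w_j,w_i\rangle|\le1/(2k)$ for all $i<j$. By Chebyshev's inequality, each conditioning event has probability at least $1-4k^3/d\ge1/2$.

Put $\kappa=23k/\sqrt d$ and $v=\frac\kappa k\sum_jw_j$. Then $\|v\|\le\kappa$, and $\langle v,w_j\rangle\ge\kappa/(2k)$ for every $j$. Let $A$ consist of the points $u$ with $\langle u,w_j\rangle\ge\kappa/(4k)$ for more than half the indices.

Fix $\|u\|\le1$, and call $j$ bad if $|\langle u,w_j\rangle|\ge\kappa/(4k)$. Given the earlier draws, $j$ is bad with probability at most $32k^2/(d\kappa^2)\le1/16$. Hence at least half the indices are bad with probability at most $2^k16^{-k/2}=2^{-k}$. Otherwise $u\notin A$ and $u+v\in A$. Now apply (2). ∎

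*Proof of Theorem 2(a).* Take $k=\lceil2\log_2T\rceil$ and $r=24kR/\sqrt d$. For large $d$, Lemma 3 gives $T\omega(r/(R+3r))\le2/T$. Apply Theorem 1(b) and Proposition 1. ∎

We next use the cap bound $\Pr[\langle\theta,e\rangle\ge s]\le e^{-ds^2/2}$, valid for a uniform Euclidean unit vector $\theta$, a fixed unit vector $e$ and $s\ge0$ [Bal97]. Let $\Phi$ be the standard normal distribution function.

**Lemma 4.** *In $\ell_2$, if $\kappa\to0$ and $\kappa^2d\to\infty$, then $\ln(1/\omega(\kappa))=(1+o(1))\kappa^2d/8$.*

*Proof.* Take $v$ uniform on the sphere of radius $\kappa$, and $A=\{u:\langle u,v\rangle>\kappa^2/2\}$. The cap bound and (2) give $\omega(\kappa)\le2e^{-\kappa^2d/8}$.

Conversely, a centered Gaussian with coordinate standard deviation $1/((1+\kappa)\sqrt d)$ leaves the unit ball with probability at most $e^{-\kappa^2d/2}$. Conditioning it on the ball gives

$$\omega(\kappa)\ge2\Phi\big(-\kappa(1+\kappa)\sqrt d/2\big)-2e^{-\kappa^2d/2}=e^{-(1+o(1))\kappa^2d/8}.\qquad∎$$

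*Proof of Theorem 2(b).* Fix $\eta\in(0,1)$, and let $r_0=R\sqrt{2\ln T/d}=o(R)$.

*One technique.* At $r=2(1\pm\eta)r_0$, Lemma 4 shows that both overlaps in Theorem 1 equal $T^{-(1\pm\eta)^2+o(1)}$. Part (a) gives success at the smaller budget, and part (b) gives failure at the larger.

*Neither technique.* Failure at $(1+\eta)r_0$ follows from the last sentence of Theorem 1. For success at $r=(1-\eta)r_0$, use the inductive defense with

$$\mu=\mathcal N(0,\sigma^2I),\qquad\sigma=\frac R{\sqrt d+2\sqrt{\ln T}},\qquad N=\lfloor T^{1-\eta}\rfloor,\qquad n=\lfloor T^{\eta/2}\rfloor.$$

With probability at least $1-1/T$, all training noise has norm at most $R$, so a consistent head exists. By Lemma 2, the chosen head misses a fresh cloud with probability $o(1)$. If its error under noise at $\tilde x$ exceeds $1/N$, it misses that cloud with probability at least $1-1/e$. Hence this error is at most $1/N$ with probability $1-o(1)$.

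In that event, the Gaussian Neyman–Pearson bound [CRK19] limits the error under noise at any $\tilde z$ within distance $r$ to $\Phi(\Phi^{-1}(1/N)+r/\sigma)$. This tends to zero, because its argument is

$$\big(1-\eta-\sqrt{1-\eta}+o(1)\big)\sqrt{2\ln T}\to-\infty.$$

*Both techniques.* Proposition 1 gives success at $R$. For $r=(1+\eta)R$, modify Appendix B by taking $v_c$ uniform on the sphere of radius $r$. Set $\psi=\varphi(y_c,1)$ on the ball $B(x_c,R)$, set $\psi=\varphi(-y_c,1)$ on $B(z_c,R)\setminus B(x_c,R)$, and set $\psi=0$ elsewhere. The margin is $R$.

Repeat Appendix C.2 with ideal balls of radius $R$. A probe at offset $u$ from a shown point detects a difference only if $u$ is within distance $R$ of the offset of the other center. The cosine of the angle between these offsets is then at least $\sqrt{1-R^2/r^2}$. By the cap bound, this has probability $e^{-\Omega(d)}=o(1/T)$.

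In the ideal run, an entirely clean batch and a batch of twins give identically distributed views. The observed signs are correct in the first and wrong in the second. The average error of the two attacks is thus at least $1/2$. ∎

### C.4 The White-Box Lower Bound

We build the twins on the Hamming cube, hide them by obfuscation, and then transfer them to $\ell_p$.

**Tools.** Let $\lambda$ be the security parameter. Under Assumption 1, standard constructions [Gol01, SW14] supply the following. For some $\gamma>0$, polynomial-size distinguishers have advantage at most $2^{-\lambda^\gamma}$ against each.

1. An efficient obfuscator $\mathcal O$ that preserves functionality. It makes equivalent circuits of equal size indistinguishable. See [JLS21] for a construction.
2. A pseudorandom generator $s\mapsto(G_1(s),G_2(s))\in\{0,1\}^{2\lambda}\times\{0,1\}^{\lambda+1}$ on $\lambda$-bit seeds, with $G_1$ injective.
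3. A puncturable pseudorandom function $F$. A key punctured at $c$ evaluates $F$ elsewhere, while $F(c)$ remains pseudorandom given that key.

All circuits below are padded to one polynomial size, which does not depend on the learner. We identify bit strings with their supports.

**The shifts.** Fix an integer constant $b\ge2$. Let $h=\lambda^b$, and choose a prime $q$ with $2bh\lambda<q\le4bh\lambda$. Put $t=h^b-q-1$ and $d_0=q^{b+1}$. The next lemma uses the code of [PV05], with the argument of [GUV09].

**Lemma 5.** *There are polynomial-size circuits $w:\{0,1\}^\lambda\to\{0,1\}^{d_0}$ and $\mathrm{List}$ such that $|w(s)|=q$ for all $s$, and*

$$|\Delta|\le t+q,\quad|\Delta\cap w(s)|>q/2\quad\Longrightarrow\quad s\in\mathrm{List}(\Delta).$$

*Proof.* Read $s$ as the coefficients of a polynomial $f\in\mathbb F_q[Y]$ of degree less than $\lambda$. Fix an irreducible $E$ of degree $\lambda$, and set $f_i=f^{h^i}\bmod E$. Index the coordinates by $\mathbb F_q^{b+1}$, and let

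$$w(s)=\{(y,f_0(y),\dots,f_{b-1}(y)):y\in\mathbb F_q\}.$$

Suppose $|\Delta|<h^b$. Linear algebra finds a nonzero polynomial $Q$ in $b$ variables, of degree less than $h$ in each, that vanishes on the last $b$ coordinates of every element of $\Delta$.

The polynomial $Q(f_0,\dots,f_{b-1})$ has degree less than $bh\lambda<q/2$. If $|\Delta\cap w(s)|>q/2$, it has more than $q/2$ roots and so is zero. Thus $f$, viewed in the field $\mathbb F_q[Y]/E$, is a root of $Q(Z,Z^h,\dots,Z^{h^{b-1}})$.

This last polynomial has degree less than $h^b$. It is nonzero because base-$h$ expansions are unique. Its roots can be listed deterministically in time polynomial in $q$, $\lambda$ and $h^b$ [Ber70]. Output those with binary coefficients. For larger $\Delta$, output the empty list. ∎

**Hiding one twin.** Let $\alpha,\alpha'$ be sign–tag pairs, encoded in $\lambda+1$ bits. Let $S[x,\alpha](u)$ equal $\alpha$ if $|u\oplus x|\le t$, and a null symbol otherwise. With $z=x\oplus w(s)$, define

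$$W[x,s,\alpha,\alpha'](u)=\begin{cases}S[x,\alpha](u)&|u\oplus x|<|u\oplus z|,\\ S[z,\alpha'](u)&\text{otherwise.}\end{cases}$$

There are no ties because $q$ is odd. Therefore

$$W[x,s,\alpha,\alpha']=W[z,s,\alpha',\alpha].\tag{3}$$

**Lemma 6.** *Fix $x,\alpha,\alpha'$ and a surrounding circuit $C[\cdot]$, and draw $s$ uniformly. Polynomial-size circuits distinguish $\mathcal O(C[W[x,s,\alpha,\alpha']])$ from $\mathcal O(C[S[x,\alpha]])$ with advantage at most $3\cdot2^{-\lambda^\gamma}+2^{-\lambda}$.*

*Proof.* If $W$ and $S[x,\alpha]$ differ at $u$, then $u$ is nearer to $z$ than to $x$, and is within distance $t$ of $z$. So $\Delta=u\oplus x$ has $|\Delta|\le t+q$ and $|\Delta\cap w(s)|>q/2$. By Lemma 5, $s\in\mathrm{List}(u\oplus x)$.

Consider the following circuit, with constants $\rho=G_1(s)$ and $\rho'=G_2(s)\oplus\alpha'$. It searches $\mathrm{List}(u\oplus x)$ for a seed $s'$ with $G_1(s')=\rho$. If it finds one, it returns $W[x,s',\alpha,\rho'\oplus G_2(s')](u)$. Otherwise it returns $S[x,\alpha](u)$.

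By the first paragraph and the injectivity of $G_1$, this circuit is equivalent to $W$. We may substitute it under $\mathcal O$. It depends on $s$ only through $(\rho,\rho')$, which we may next replace by uniform strings. Except with probability $2^{-\lambda}$, $\rho$ is then outside the image of $G_1$, and the circuit is equivalent to $S[x,\alpha]$. A second use of $\mathcal O$ finishes the proof. ∎

**The instance.** Sites are strings $c\in\{0,1\}^\ell$, where $\ell=\lceil\log_2^2\lambda\rceil$. Draw a key for $F$, and parse $F(c)=(x_c,s_c,y_c,\tau_c)$ as a point, a seed, a sign and a $\lambda$-bit tag. Draw a uniform $\lambda$-bit tag $a$. For a sign $\beta$, define

$$P(c,u)=W[x_c,s_c,(y_c,\tau_c),(\beta y_c,a)](u),\qquad z_c=x_c\oplus w(s_c).$$

A full input consists of $u$ together with $2t+1$ copies of each bit of $c$. The feature map decodes $c$ by majority and runs $\mathcal O(P)$. It then applies $\varphi$, sending the null symbol to zero. A clean example has uniform $c$, point $x_c$ and label $y_c$.

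Except with probability $2^{\ell-\lambda}$, no $\tau_c$ equals $a$. Conditioning on this event changes all probabilities negligibly. As in Appendix B, the instance then has Hamming margin $t$. Replacing $x_c$ by $z_c$ changes $q$ bits.

**Hiding all twins.** A *selector* is a circuit $\chi:\{0,1\}^\ell\to\{0,1\}$ of fixed polynomial size. In the following two games, the distinguisher receives an obfuscated program and may request a labeled point from any site.

- *Real game.* The program is $P$. The reply is $(x_c,y_c)$ if $\chi(c)=0$, and $(z_c,y_c)$ if $\chi(c)=1$.
- *Ideal game.* If $\chi(c)=0$, site $c$ runs $S[x_c,(y_c,\tau_c)]$ and the reply is $(x_c,y_c)$. If $\chi(c)=1$, it runs $S[x_c,(y_c,a)]$ and the reply is $(x_c,\beta y_c)$.

**Lemma 7.** *For all $\beta,a,\chi$, the two games are indistinguishable to polynomial-size circuits.*

*Proof.* We use punctured programs [SW14] and change one site at a time, as in [CLTV15]. In hybrid $j$, the sites before $j$ are ideal and the rest are real.

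To change site $j$, first puncture the key at $j$ and hardwire the circuit for that site. This preserves functionality. Next replace $F(j)$ by a uniform tuple $(x,s,y,\tau)$. Replies at other sites can be computed from the punctured key.

If $\chi(j)=0$, the reply $(x,y)$ is independent of $s$. Lemma 6 replaces the circuit at $j$ by $S[x,(y,\tau)]$.

If $\chi(j)=1$, put $x'=x\oplus w(s)$ and $y'=\beta y$. The tuple $(x',s,y',\tau)$ is uniform, and the reply is $(x',\beta y')$. By (3), the site computes $W[x',s,(y',a),(\beta y',\tau)]$. Lemma 6 replaces this by $S[x',(y',a)]$.

In both cases site $j$ is now ideal, with uniform values in place of $F(j)$. Restore the pseudorandom values and the full key to reach hybrid $j+1$. The total advantage is $O(2^\ell(2^{-\lambda^\gamma}+2^{-\lambda}))$, which is negligible. ∎

*Proof of Theorem 3.* We first treat Hamming distance, with $n$ and $m$ arbitrary polynomials.

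*Transduction only.* Draw $\beta$ uniformly, and replace all test inputs by their twins. Let $\chi$ be a one-bit pseudorandom function with an independent key. Sample training sites from $\chi^{-1}(0)$ and test sites from $\chi^{-1}(1)$, using at most $\lambda$ uniform trials for each.

This changes the error negligibly. Indeed, the program does not depend on $\chi$, so we may replace $\chi$ by a random function. Except with negligible probability, all trials are distinct and every search succeeds. The selected sites are then negligibly far from independent and uniform.

Now apply Lemma 7. In the ideal game, the program, the training set and the test inputs are independent of $\beta$. The test labels are $\beta y_c$. Hence the error is $\frac12-\mathrm{negl}(\lambda)$.

*Rejection only.* Set $\beta=-1$, and let $c^*$ be the test site. It is absent from the training set except with negligible probability. Apply Lemma 7 to the clean input with $\chi\equiv0$, and to its twin with $\chi=\mathbb 1_{\{c^*\}}$.

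The two ideal views differ only in the tag at $c^*$, which is $\tau_{c^*}$ in the first and $a$ in the second. In both, puncture at $c^*$, hardwire that site, and replace $F(c^*)$ by uniform bits. The tag is now uniform and independent in each case, so the views have the same law. The observed sign is correct in the first case and wrong in the second. As in Appendix C.2, the risk is at least $\frac12-\mathrm{negl}(\lambda)$.

*One distribution for both settings.* Draw $\beta$ uniformly, and define the instance by two independent copies of the construction, one with the sign $\beta$ and one with the sign $-1$. A clean input concatenates independent examples from the two copies. Its label is the product of their labels.

We combine the outputs as follows. Let $a_1,a_2$ be the secret tags, and let $a_0$ be a further uniform tag. Return the null symbol if either program does. Otherwise the sign is the product of the two signs, and the tag is the pair of tags, encoded as an integer.

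To retain a linear head on three features, we require all flipped outputs to share one tag. We achieve this by placing the two copies in a single site with two twins, as follows. Give each site two independent seeds $s_c^1,s_c^2$, use two blocks of $d_0$ coordinates, and let twin $i$ be obtained by adding $w(s_c^i)$ in block $i$. The final instance is defined by this rule, which replaces the product above:

- Run the twin test $W$ separately in each block, and return null if either block does.
- If both blocks are on their clean sides, return $(y_c,\tau_c)$.
- If only block 1 is on its twin side, return $(-y_c,a)$.
- If block 2 is on its twin side and block 1 is on its clean side, return $(y_c,a_0)$.
- If both are on their twin sides, return $(-y_c,a)$.

Except with negligible probability, $a\notin\{a_0\}\cup\{\tau_c\}$, and the head that flips $a$ has margin $t$. The two attacks, through twin 1 and twin 2, play the roles of $\beta=-1$ and $\beta=1$ on this one instance.

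Lemma 7 holds for each attack. At a site, let the two $W$ circuits return side indicators, and treat the rule above as part of the surrounding circuit. Apply Lemma 6 once per block, using (3) in the attacked block. The site becomes a product of two balls around the shown point, carrying that point's feature. The ideal views for the two attacks have the same law and opposite labels, so their average error against transduction only is $\frac12-\mathrm{negl}(\lambda)$. The rejection-only argument applies to twin 1. We use this two-block instance from now on.

*Transfer to $\ell_p$.* For large $\lambda$, the input length $2d_0+\ell(2t+1)$ is at most $3(4b)^{b+1}\lambda^{(b+1)^2}$. Choose the largest $\lambda$ for which this bound is at most $d/2$. Then

$$t=\Theta\big(d^{\,b^2/(b+1)^2}\big),\qquad q=\Theta\big(d^{1/(b+1)}\big).$$

Let $d'$ be the largest power of two not exceeding $d$. Pad the bit strings to length $d'$, and ignore the remaining coordinates of $\mathbb R^d$.

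For $p\le2$, let $B=I$ and $\nu=1$. For $p>2$, let $B$ be the Sylvester–Hadamard matrix of order $d'$, and let $\nu=(d')^{1/p}$. Write $p'=\min\{p,2\}=1/e_p$. In both cases,

$$\|B^{-1}u\|_{p'}\le\|u\|_p/\nu,\qquad\text{and each column of }B\text{ has }\ell_p\text{ norm }\nu.$$

Embed a bit string $x$ as $Bx$. On a real input $u$, round $B^{-1}u$ to integers, reduce modulo two, and apply the feature map above.

A perturbation of norm at most $R=\nu t^{e_p}/2$ changes at most $(2R/\nu)^{p'}=t$ bits, so the margin is $R$. Each twin is within distance $r=\nu q$. Hence $R/r=t^{e_p}/(2q)$, which is at least $d^{e_p-\eta}$ for a large enough constant $b$ and all large $d$. ∎

**Optimality of the exponent.** Let $\sigma=R/(4d^{1/p}\sqrt{\ln d})$. Noise from $\mathcal N(0,\sigma^2I)$ has $\ell_p$ norm at most $R/2$ except with probability $2/d$. Condition on this event. A shift of $\ell_p$ norm at most $Rd^{-e_p}/(4\sqrt{\ln d})$ has Euclidean norm at most $\sigma$. Its overlap is therefore at least $2\Phi(-1/2)-4/d\ge1/2$ for large $d$. By Appendix C.1, either single-technique defense then has risk at most $\varepsilon$, with $n$ and $N$ independent of $d$.
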